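\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\dist}{\operatorname{dist}}

\title{The cost of evidence-proof contracts in Bel coalitional games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bel coalitional game, agents sign a contract before the state of the world is known, and evaluate it by a Choquet integral with respect to a belief function. We ask how large a subsidy is needed for the contract to remain unblocked whatever public evidence arrives, when beliefs are updated by Dempster's rule. We assume a common prior, and that the game played in each of the $d$ states is nonnegative and balanced. The cost is the factor by which the total worth must be multiplied, in the worst case over all games with any number of agents. It equals $1$ for probabilities and $(d+1)/2$ for general belief functions. We study it for $k$-additive priors. For $k=2$ it is $\Theta(\ln d/\ln\ln d)$. For $3\le k\le d$ and a total worth that does not depend on the state, it is $\exp\Theta(\sqrt{\ln k\ln d})$. If moreover $k-1$ is a fixed power of two, it is within constant factors of $\exp\sqrt{2\ln(k-1)\ln d}$. When the total worth may depend on the state, the cost is linear in $d$ as soon as $k\ge3$.
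\end{abstract}

\section{Introduction}\label{sec:intro}

When the worth of a coalition depends on an unknown state of the world, an agreement between agents has to specify a payoff vector for every state. Such an agreement, called a contract, can be challenged before anything is known about the state (ex-ante), after some information has arrived (interim), or once the state is known (ex-post). Ieong and Shoham \cite{IS} defined a core for each of these situations under a common probabilistic prior. Grabisch and Lorenzini \cite{GL25} replaced the probability by belief functions \cite{D,Sh} and the expectation by the Choquet integral, obtaining Bel coalitional games. In \cite{GL26} they describe the ex-ante core under a common probability, and prove that the contract paying the Shapley value in each state is in the ex-ante core of every ex-ante convex game. These and related models are surveyed in \cite{GLs}.

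Agents who sign a contract seldom know what they will learn before it is carried out. It is therefore natural to look for a single contract that no coalition blocks, whichever event is announced. We call such a contract \emph{evidence-proof}. Under a probability it suffices to choose a core element in each state, because the core inequalities can be averaged. Under a belief function this fails, since a coalition can gain by pooling payoffs that its members find ambiguous. We ask \emph{how much must be added to the worth of the grand coalition for an evidence-proof contract to exist, and how this amount depends on the prior}.

The question joins two lines of work. Immunity to deviations at every date is the idea of the strong sequential core \cite{PHP,KPP}. That core is often empty, and Habis and Herings \cite{HH} obtain existence for convex state games by admitting only credible deviations. We admit all deviations and measure the failure of existence, as is done for deterministic games by the multiplicative $\varepsilon$-core of Faigle and Kern \cite{FK} and the cost of stability of Bachrach et al.\ \cite{B+}. The latter notions concern games with an empty core, whereas here the game has a nonempty core in every state. That non-Bayesian beliefs conflict with dynamic consistency is well known for a single decision maker \cite{EL}. To our knowledge, the size of the corresponding conflict for coalitions has not been studied.

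We assume a common prior and nonnegative balanced state games. Priors are classified by the number $d$ of states and by a bound $k$ on the size of their focal elements, that is, by their order of additivity \cite{Gr}. Our results on the worst-case factor by which the total worth must be multiplied are as follows. The number of agents is unrestricted.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & constant total worth & arbitrary total worth\\
\midrule
$k=1$ & $1$ & $1$\\
$k=2$ & $\Theta(\ln d/\ln\ln d)$ & $\Theta(\ln d/\ln\ln d)$\\
$k=3$ & $\Theta\big(\exp\sqrt{2\ln 2\,\ln d}\,\big)$ & $\Theta(d)$\\
$3\le k\le d$ & $\exp\Theta\big(\sqrt{\ln k\,\ln d}\,\big)$ & $\Theta(d)$\\
$k=d$ & $(d+1)/2$ & $(d+1)/2$\\
\bottomrule
\end{tabular}
\end{center}
Thus even the mildest form of ambiguity has an unbounded cost, and the step from two to three states per focal element changes its order of growth. For constant total worth, we find the cost up to constant factors whenever $k-1$ is a fixed power of two. For the other values of $k\ge3$ we find only the order of its logarithm.

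Our first main result is a construction of contracts by a random walk on the states. The second is a pair of priors showing that this construction is optimal. Both priors adapt objects from theoretical computer science. The first uses the noisy cube and its subcubes, together with a ball of random radius as in metric partitioning (see, e.g., \cite{FHRT}). The second replaces the cube by a much smaller family of affine subspaces, an idea we take from the short code of Barak et al.\ \cite{BGH} and the Grassmann graphs of Khot, Minzer and Safra \cite{KMS}. No result of these papers is needed in the proofs.

Section~\ref{sec:prel} recalls the material on belief functions and coalitional games. Section~\ref{sec:ep} defines evidence-proof contracts and treats the cases $k=1$ and $k=d$. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds for constant total worth. Section~\ref{sec:agg} lets the total worth depend on the state.

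\section{Preliminaries}\label{sec:prel}

\subsection{Dempster-Shafer theory}

Let $\Omega$ be a finite nonempty set of states. A \emph{mass function} is a probability distribution $m$ on the nonempty subsets of $\Omega$, and the sets of positive mass are its \emph{focal elements}. It defines the \emph{belief function} and the \emph{plausibility function}
\[
\nu(B)=\sum_{A\subseteq B}m(A),\qquad \overline\nu(B)=\sum_{A\cap B\ne\emptyset}m(A).
\]
We call $\nu$ \emph{$k$-additive} if all focal elements have at most $k$ states. The $1$-additive belief functions are the probabilities. The belief function with $m(\Omega)=1$ is called \emph{vacuous}. As in \cite{GL26}, the focal elements of a prior are required to cover $\Omega$, so that $\overline\nu(E)>0$ for every nonempty $E$.

The \emph{Choquet expectation} of $f\in\RR^\Omega$ is
\[
\CC_\nu(f)=\sum_A m(A)\min_A f .
\]
It is monotone, positively homogeneous and superadditive, and $\CC_\nu(f+a)=\CC_\nu(f)+a$ for every constant $a$.

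When a nonempty event $E$ is announced, \emph{Dempster's rule of conditioning} moves the mass of each $A$ to $A\cap E$, discards the mass that falls on the empty set, and normalizes. We denote the resulting belief function by $\nu_E$, and put
\begin{equation}\label{eq:U}
U_E(f)=\sum_{A\cap E\ne\emptyset}m(A)\min_{A\cap E}f=\overline\nu(E)\,\CC_{\nu_E}(f).
\end{equation}
The functional $U_E$ is again monotone, positively homogeneous and superadditive.

\subsection{Coalitional games}

A \emph{coalitional game} on a set $N$ of $n$ agents is a function $v:2^N\to\RR$ with $v(\emptyset)=0$. For $\vx\in\RR^N$ we write $\vx(S)=\sum_{i\in S}\vx_i$. The \emph{core} of $v$ is
\[
C(v)=\{\vx\in\RR^N:\ \vx(N)=v(N),\ \vx(S)\ge v(S)\text{ for all }S\subseteq N\},
\]
and $v$ is \emph{balanced} if its core is nonempty. If $v$ is nonnegative and $\vx\in C(v)$, then $\vx\ge0$ and $0\le v(S)\le\vx(S)\le v(N)$ for every $S$.

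\section{Evidence-proof contracts}\label{sec:ep}

\subsection{Bel coalitional games and updating}

We use the model of \cite{GL25,GL26} with identical priors.

\begin{definition}
A \emph{Bel coalitional game} $(N,\Omega,m,(v_\omega)_{\omega\in\Omega})$ consists of a set of agents, a set of states, a common mass function whose focal elements cover $\Omega$, and a coalitional game $v_\omega$ on $N$ for every state. We call it \emph{admissible} if every $v_\omega$ is nonnegative and balanced. It has \emph{constant total worth} if $v_\omega(N)$ does not depend on $\omega$.
\end{definition}

We write $v_\bullet(S)$ for the function $\omega\mapsto v_\omega(S)$. An \emph{$S$-contract} is a family $(\vc^S_i)_{i\in S}$ of functions on $\Omega$. It is \emph{feasible} if $\sum_{i\in S}\vc^S_i\le v_\bullet(S)$. A \emph{grand contract} is an $N$-contract. We do not require grand contracts to be feasible, since they may be subsidized.

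\begin{definition}
A nonempty coalition $S$ \emph{blocks} a grand contract $\vc$ \emph{after} a nonempty event $E$ if there is a feasible $S$-contract $\vc^S$ such that $\CC_{\nu_E}(\vc^S_i)>\CC_{\nu_E}(\vc_i)$ for all $i\in S$. The contract $\vc$ is \emph{evidence-proof} if no coalition blocks it after any event.
\end{definition}

For $E=\Omega$ this is ex-ante blocking, and for $E=\{\omega\}$ it is classical blocking in $v_\omega$. The sufficiency part of the next statement is Theorem~1 of \cite{GL26} applied to each posterior. We include the short proof of both parts.

\begin{proposition}\label{prop:char}
A grand contract $\vc$ is evidence-proof if and only if
\begin{equation}\label{eq:ep}
\sum_{i\in S}U_E(\vc_i)\ge U_E(v_\bullet(S))\qquad(S\subseteq N,\ \emptyset\ne E\subseteq\Omega).
\end{equation}
\end{proposition}

\begin{proof}
If $S$ blocks $\vc$ after $E$ by means of $\vc^S$, then superadditivity and monotonicity give
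\[
\sum_{i\in S}U_E(\vc_i)<\sum_{i\in S}U_E(\vc^S_i)\le U_E(v_\bullet(S)).
\]
Conversely, suppose that \eqref{eq:ep} fails for $S$ and $E$. Put $a_i=\CC_{\nu_E}(\vc_i)$ and
\[
\vc^S_i=a_i+\frac1{|S|}\Big(v_\bullet(S)-\sum_{j\in S}a_j\Big)\qquad(i\in S).
\]
This contract is feasible, and $\CC_{\nu_E}(\vc^S_i)=a_i+\big(\CC_{\nu_E}(v_\bullet(S))-\sum_{j\in S}a_j\big)/|S|>a_i$.
\end{proof}

Two consequences are worth noting. First, taking $E$ and $S$ to be singletons shows that \emph{every evidence-proof contract of an admissible game is nonnegative}. Second, nothing changes if the evidence is itself a mass function $m'$, combined with $m$ by Dempster's rule of combination. Indeed, the posterior Choquet expectation is then proportional to $\sum_Em'(E)U_E$, and the inequalities \eqref{eq:ep} can be added.

\subsection{The cost of evidence-proofness}

\begin{definition}
The \emph{cost} of an admissible game is the least $\rho\ge1$ for which there is an evidence-proof contract $\vc$ satisfying
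\begin{equation}\label{eq:budget}
\sum_{i\in N}\vc_i(\omega)\le\rho\,v_\omega(N)\qquad(\omega\in\Omega).
\end{equation}
We denote by $\rho^*_k(d)$ the supremum of the cost over all admissible games with at most $d$ states and a $k$-additive prior. We denote by $\rho_k(d)$ the same supremum over the games with constant total worth.
\end{definition}

Theorem~\ref{th:general} below shows that some $\rho$ is possible. A least one then exists, because \eqref{eq:ep} and \eqref{eq:budget} define a polyhedron. One may think of a sponsor who adds up to $(\rho-1)v_\omega(N)$ as long as the contract is upheld. Any coalition that leaves or renegotiates, including $N$, has only its own worth. Equivalently, the feasible contract $\vc/\rho$ is never blocked if deviators keep only the fraction $1/\rho$ of their worth.

\begin{example}\label{ex:dict}
The \emph{dictator game} of a prior has $N=\Omega$ and $v_\bullet(S)=\one_S$. A prize of $1$ thus belongs to the agent named by the state. Every $v_\omega$ is additive, so the game is admissible and has constant total worth. An evidence-proof contract satisfies $\vc_u(u)\ge1$ for all $u$. If the posterior after $E=\{y,z\}$ is vacuous on $E$, where $y\ne z$, then \eqref{eq:ep} with $S=E$ gives
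\begin{equation}\label{eq:pair}
\vc_y(z)+\vc_z(y)\ge1 .
\end{equation}
Take for instance Ellsberg's urn, with $m(\{r\})=1/3$ and $m(\{y,z\})=2/3$. By \eqref{eq:pair} the cost is at least $3/2$. It equals $3/2$: give the prize to its owner, and add $1/2$ for agent $y$ in state $z$ and $1/2$ for agent $z$ in state $y$. The Shapley contract of \cite{GL26} is here $\vc_u=\one_{\{u\}}$, and no multiple of it is evidence-proof.\hfill$\diamond$
\end{example}

The example does not contradict the stability theorem for the Shapley contract in \cite{GL26}. Ex-ante convexity, applied to a pair of equal coalitions, forces each $v_\bullet(S)$ to be constant on every focal element. The worths are then free of ambiguity.

\begin{proposition}\label{prop:prob}
All admissible games with prior $\nu$ have cost $1$ if and only if $\nu$ is a probability. In particular, $\rho_1(d)=\rho_1^*(d)=1$.
\end{proposition}

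\begin{proof}
If $\nu$ is a probability, then $U_E$ is linear, and any contract with $\vc(\omega)\in C(v_\omega)$ for all $\omega$ satisfies \eqref{eq:ep}. Otherwise, some focal element contains two distinct states $y,z$. If the dictator game had cost $1$, the contract would have to be $\vc_u=\one_{\{u\}}$. For $S=E=\{y,z\}$, the left-hand side of \eqref{eq:ep} is then the mass of the sets meeting $E$ in exactly one state. This is less than the right-hand side $\overline\nu(E)$.
\end{proof}

At the other extreme, an optimal guarantee can be obtained without looking at the prior.

\begin{theorem}\label{th:general}
An admissible game with $n$ agents and $d$ states has cost at most $(\min(n,d)+1)/2$. The dictator game of the vacuous prior attains this bound. Hence $\rho_d(d)=\rho_d^*(d)=(d+1)/2$.
\end{theorem}

\begin{proof}
Put $Y_\omega=v_\omega(N)$ and choose $\vx^\omega\in C(v_\omega)$. By \eqref{eq:U}, a contract satisfies \eqref{eq:ep} as soon as
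\begin{equation}\label{eq:T}
\sum_{i\in S}\min_T\vc_i\ge\min_T v_\bullet(S)\qquad(S\subseteq N,\ \emptyset\ne T\subseteq\Omega).
\end{equation}

1. The contract $\vc_i(\omega)=\max_{S\ni i}v_\omega(S)/|S|$ satisfies \eqref{eq:T}. Moreover,
\[
\vc_i(\omega)\le\max(\vx_i^\omega,Y_\omega/2)\le(\vx^\omega_i+Y_\omega)/2,
\]
so it satisfies \eqref{eq:budget} with $\rho=(n+1)/2$.

2. Consider now the contract
\[
\vc_i(\omega)=\vx_i^\omega+\sum_{u\ne\omega,\ Y_u>0}\frac{Y_\omega^2}{Y_u^2+Y_\omega^2}\,\vx_i^u .
\]
Since $Y_uY_\omega\le(Y_u^2+Y_\omega^2)/2$, it satisfies \eqref{eq:budget} with $\rho=(d+1)/2$. If $Y$ vanishes somewhere on $T$, the right-hand side of \eqref{eq:T} is $0$. Otherwise, put $\lambda_u=Y_u^{-2}/\sum_{u'\in T}Y_{u'}^{-2}$ for $u\in T$. For distinct $u,\omega\in T$ we have $\lambda_u\le Y_\omega^2/(Y_u^2+Y_\omega^2)$. Hence $\min_T\vc_i\ge\sum_{u\in T}\lambda_u\vx^u_i$, and summing over $i\in S$ gives \eqref{eq:T}.

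3. Under the vacuous prior, \eqref{eq:pair} holds for all pairs. Adding these inequalities to the inequalities $\vc_u(u)\ge1$ gives $d\rho\ge d+\binom d2$.
\end{proof}

\section{Contracts for $k$-additive priors}\label{sec:upper}

To make a contract evidence-proof, we pay the core element of a state $u$ not only at $u$, but also, in smaller amounts, at other states. The amounts must be large enough that no event can hide them behind the minima in \eqref{eq:U}. The following lemma provides them. For use in Section~\ref{sec:agg}, we state it for arbitrary weights $\mu\ge0$ on the nonempty subsets of $\Omega$, and write $U_E^\mu$ for the sum in \eqref{eq:U} with $\mu$ in place of $m$.

Let $J(d)$ be the least positive integer $J$ such that $J^J\ge d(J+1)$. Taking logarithms shows that $J(d)=(1+o(1))\ln d/\ln\ln d$. For $2\le k\le d$, put
\[
K_k(d)=\begin{cases}2J(d)+2&\text{if }k=2,\\[2pt] 8k\exp\sqrt{2\ln(k-1)\ln d}&\text{if }k\ge3.\end{cases}
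\]

\begin{lemma}\label{lem:walk}
Let $2\le k\le d$ and $|\Omega|\le d$. Suppose that $\mu(A)=0$ whenever $|A|>k$, and put $q(u)=\sum_{A\ni u}\mu(A)$. There exist nonnegative functions $t_u\in\RR^\Omega$, $u\in\Omega$, such that
\[
\sum_{u\in\Omega}t_u(\omega)\le K_k(d)\quad(\omega\in\Omega),\qquad\quad U^\mu_E(t_u)\ge q(u)\quad(u\in E\subseteq\Omega).
\]
\end{lemma}

\begin{proof}
1. \emph{Construction.} Put $b=k-1$ and
\[
P(\omega,\omega')=\frac1{b\,q(\omega)}\sum_{A\supseteq\{\omega,\omega'\}}\mu(A)\qquad\text{if }\omega\ne\omega'\text{ and }q(\omega)>0,
\]
with $P(\omega,\omega')=0$ otherwise. The row sums of $P$ are at most $1$, and $q(\omega)P(\omega,\omega')$ is symmetric in $\omega,\omega'$. Consequently,
\begin{equation}\label{eq:rev}
q(\omega)P^j(\omega,u)=q(u)P^j(u,\omega)\qquad(j\ge0).
\end{equation}
Let $J\ge1$ and $\gamma_0,\dots,\gamma_{J-1}>0$ be parameters, to be chosen in Step~4. Put
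\[
g_u(\omega)=\frac1d+\sum_{j=0}^{J-1}\gamma_jP^j(\omega,u),\qquad M=1+\sum_{j=0}^{J-1}\gamma_j .
\]
Then $\sum_ug_u(\omega)\le M$ and $1/d\le g_u(\omega)\le M$. We show that $U_E^\mu(g_u)\ge\theta q(u)/k$ whenever $u\in E$, where
\[
\theta=\min\Big\{\min_{0\le j<J}\gamma_jb^{-j},\ \ J\,b^{-(J-1)/2}\Big(\frac{\gamma_0\cdots\gamma_{J-1}}{dM}\Big)^{1/J}\Big\}.
\]
The functions $t_u=kg_u/\theta$ will then satisfy the statement, provided that $kM/\theta\le K_k(d)$.

2. \emph{Following the worst states.} Fix $u\in E$. We may assume that $q(u)>0$, and we write $g=g_u$. For each $A$ meeting $E$, choose a state $s(A)$ minimizing $g$ on $A\cap E$. Define a Markov chain $(X_j)_{j\ge0}$ on $E'=\{\omega\in E:q(\omega)>0\}$ as follows. It starts at $X_0=u$. From $\omega$, it picks a set $A\ni\omega$ with probability $\mu(A)/q(\omega)$ and moves to $s(A)$.

Let $\tau$ be the first $j$ such that $X_{j+1}=X_j$, with $\tau=\infty$ if there is none. A move from $\omega$ to $\omega'\ne\omega$ has probability at most $bP(\omega,\omega')$. Hence
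\begin{equation}\label{eq:dom}
\Pr(X_j=\omega,\ \tau\ge j)\le b^jP^j(u,\omega).
\end{equation}
Put $R_j=g(X_{j+1})/g(X_j)$, and for $\omega\in E'$ let
\[
r(\omega)=\sum_{A\ni\omega}\frac{\mu(A)}{q(\omega)}\,\frac{g(s(A))}{g(\omega)}
\]
be the expected value of this ratio over one step from $\omega$. We have
\begin{align*}
k\,U_E^\mu(g)&\ge\sum_{\omega\in E'}\sum_{A\ni\omega}\mu(A)\,g(s(A))=\sum_{\omega\in E'}q(\omega)g(\omega)r(\omega)\\
&\ge q(u)\sum_{j=0}^{J-1}\gamma_j\sum_{\omega\in E'}P^j(u,\omega)\,r(\omega)\\
&\ge q(u)\,\EE\Big[\sum_{j=0}^{\min(\tau,J-1)}\gamma_jb^{-j}R_j\Big].
\end{align*}
The first line holds because each set of positive weight is counted at most $k$ times. The second follows from the definition of $g$ and \eqref{eq:rev}. The third follows from \eqref{eq:dom} and the Markov property, since the event $\{\tau\ge j\}$ depends only on $X_0,\dots,X_j$.

3. \emph{The last sum is always at least $\theta$.} If $\tau\le J-1$, then $R_\tau=1$, and the term $j=\tau$ suffices. Otherwise the sum has $J$ terms, and
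\[
R_0R_1\cdots R_{J-1}=\frac{g(X_J)}{g(u)}\ge\frac1{dM}.
\]
The inequality of arithmetic and geometric means then bounds the sum below by the second expression in the definition of $\theta$.

4. \emph{Choice of the parameters.} If $k=2$, take $J=J(d)$ and $\gamma_j=1$ for all $j$. Then $b=1$, $M=J+1$ and $\theta=1$, so that $kM/\theta=K_2(d)$.

If $k\ge3$, put $\Lambda=\sqrt{2\log_bd}$ and take
\[
J=\lceil\Lambda\rceil,\qquad\gamma_j=\frac1J+b^{\,j-J+1}.
\]
Since $d>b\ge2$, we have $J\ge2$ and $M\le4$. Also $\gamma_jb^{-j}\ge b^{1-J}\ge b^{-\Lambda}$. For the second expression in $\theta$, note that
\[
J(\gamma_0\cdots\gamma_{J-1})^{1/J}\ge1,\qquad b^{-(J-1)/2}\ge b^{-\Lambda/2},\qquad d^{-1/J}=b^{-\Lambda^2/(2J)}\ge b^{-\Lambda/2},\qquad M^{-1/J}\ge\tfrac12 .
\]
Hence $\theta\ge b^{-\Lambda}/2$, and $kM/\theta\le8kb^\Lambda=K_k(d)$.
\end{proof}

\begin{theorem}\label{th:upper}
For $2\le k\le d$, we have $\rho_k(d)\le K_k(d)$.
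\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:walk} with $\mu=m$, choose $\vx^u\in C(v_u)$ for every state $u$, and put
\[
\vc_i=\sum_{u\in\Omega}\vx_i^u\,t_u .
\]
As the total worth is constant, \eqref{eq:budget} holds with $\rho=K_k(d)$. All $\vx^u_i$ and $t_u$ are nonnegative, so superadditivity gives
\[
\sum_{i\in S}U_E(\vc_i)\ge\sum_{u\in E}q(u)\,\vx^u(S)\ge\sum_Am(A)\sum_{u\in A\cap E}v_u(S)\ge U_E(v_\bullet(S)).\qedhere
\]
\end{proof}

Although \eqref{eq:ep} involves all events and all coalitions, the contract is explicit. It is computed from one core element per state and the first powers of the matrix $P$.

\section{Priors with a high cost}\label{sec:lower}

We now show that Theorem~\ref{th:upper} is sharp, using only the dictator game of Example~\ref{ex:dict}. In both constructions we average the inequalities \eqref{eq:ep} over a family of events. When a minimum of two payoffs appears for agent $u$, we bound it by the payoff in the state farther from $u$.

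\subsection{Focal elements with two states}

\begin{proposition}\label{prop:cube}
Let $J\ge2$ be an integer and $w=\lceil128J\ln J\rceil$. There is a $2$-additive prior on $2^w$ states whose dictator game has cost at least $J/8$.
\end{proposition}

\begin{proof}
Let $\Omega=\{0,1\}^w$, with Hamming distance $\dist$, and put $h=8J$ and $\epsilon=1/(16J)$. Let $X$ be uniform on $\Omega$, and obtain $X'$ from $X$ by changing each coordinate independently with probability $\epsilon$. The law of $(X,X')$ is symmetric. Let $m$ be the law of the set $\{X,X'\}$. Consider an evidence-proof contract $\vc$ satisfying \eqref{eq:budget}, and recall that $\vc\ge0$.

1. \emph{The events.} Fix coordinates $i_1,\dots,i_h$, not necessarily distinct, and an integer $j\in\{0,\dots,J-1\}$. For $u\in\Omega$, put
\[
D_u(\omega)=|\{l:\omega_{i_l}\ne u_{i_l}\}|,\qquad B_u=\{\omega:D_u(\omega)=0\},\qquad E_u=\{\omega:D_u(\omega)\le j\}.
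\]
The distinct sets $B_u$ partition $\Omega$, and $E_u$ depends only on $B_u$. Since $B_u\subseteq E_u$, we have $U_{E_u}(\one_{B_u})\ge\nu(B_u)$. Apply \eqref{eq:ep} with $S=B_u$ and $E=E_u$, and sum over the blocks of the partition. This gives
\begin{equation}\label{eq:half}
\sum_{u\in\Omega}U_{E_u}(\vc_u)\ge\Pr\big(X_{i_l}=X'_{i_l}\text{ for all }l\big)\ge1-h\epsilon=\tfrac12 .
\end{equation}
On the other hand, by symmetry of $(X,X')$,
\begin{align}
U_{E_u}(\vc_u)&=2\,\EE\big[\vc_u(X)\one\{X\in E_u,\ X'\notin E_u\}\big]+\EE\big[\min(\vc_u(X),\vc_u(X'))\one\{X,X'\in E_u\}\big]\notag\\
&\le2\,\EE\big[\vc_u(X)(\one_{F_u}+\one_{G_u})\big],\label{eq:FG}
\end{align}
where
\[
F_u=\{X\in E_u,\ X'\notin E_u\},\qquad G_u=\{X\in E_u,\ \dist(X',u)\le\dist(X,u)\}.
\]

2. \emph{Averaging.} Now choose $i_1,\dots,i_h$ and $j$ uniformly, independently of each other and of $(X,X')$. Fix $u$ and $\omega$, and put $r=\dist(\omega,u)$. In this step all probabilities are conditional on $X=\omega$.

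The event $F_u$ means that $D_u(\omega)\le j<D_u(X')$. Therefore
\[
\Pr(F_u)\le\frac{\EE|D_u(X')-D_u(\omega)|}{J}\le\frac{h\epsilon}J=\frac1{2J}.
\]
If $r\ge w/4$, then $D_u(\omega)$ is binomial with $8J$ trials and mean at least $2J$. Hoeffding's inequality gives
\[
\Pr(G_u)\le\Pr(D_u(\omega)\le J)\le e^{-J/4}\le\frac4{eJ}<\frac3{2J}.
\]
If $r<w/4$, put $Z=\dist(X',u)-r$. Then
\[
\Pr(G_u)\le\Pr(Z\le0)\le\EE\,2^{-Z}=(1-\epsilon/2)^{w-r}(1+\epsilon)^r\le e^{-\epsilon w/8}\le\frac1J .
\]
In both cases, $\Pr(F_u)+\Pr(G_u)\le2/J$.

3. Averaging \eqref{eq:half} and \eqref{eq:FG} over $i_1,\dots,i_h,j$, we obtain
\[
\frac12\le\frac4J\,\EE\sum_u\vc_u(X)\le\frac{4\rho}J .\qedhere
\]
\end{proof}

Taking the largest $J$ for which $2^w\le d$, and using Theorem~\ref{th:upper}, we get the following result.

\begin{theorem}\label{th:two}
As $d\to\infty$, we have $\rho_2(d)=\Theta(\ln d/\ln\ln d)$.
\end{theorem}

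\subsection{Focal elements with three or more states}

In the previous proof, the term $F_u$ comes from the focal elements that the event reduces to a single state. With three states per focal element, this term can be removed altogether: we construct events that meet every focal element in either zero or two states.

We use some standard facts on symplectic spaces (see, e.g., \cite[Section~9.4]{BCN}). Let $V=\FF_b^{2\ell}$ carry a nondegenerate alternating form. A subspace $L$ is \emph{Lagrangian} if $L^\perp=L$, and it then has dimension $\ell$.
\begin{itemize}
\item There are $\prod_{i=1}^\ell(b^i+1)$ Lagrangians.
\item If $W$ is a hyperplane of a Lagrangian, then $W^\perp/W$ has dimension $2$. The Lagrangians containing $W$ are the preimages of its $b+1$ one-dimensional subspaces.
\item The symplectic group is transitive on the Lagrangians, and on the ordered pairs of Lagrangians that meet in dimension $\ell-1$.
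\end{itemize}

\begin{proposition}\label{prop:flat}
Let $b\ge2$ be a power of two and let $\ell\ge1$. There is a $(b+1)$-additive prior on $b^\ell\prod_{i=1}^\ell(b^i+1)$ states whose dictator game has cost at least $b^\ell/2$.
\end{proposition}

\begin{proof}
1. \emph{The prior.} Call a translate of a Lagrangian a \emph{flat}, and let $\Omega$ be the set of flats. It has the stated size. Two flats are \emph{adjacent} if they have exactly $b^{\ell-1}$ points in common.

In the plane $\FF_b^2$, with coordinates $(\alpha,\beta)$, consider the $b+1$ pairwise nonparallel lines
\[
\alpha=0\qquad\text{and}\qquad\beta=a\alpha+a^2\quad(a\in\FF_b).
\]
Every point lies on none or on exactly two of them (they form a classical dual hyperoval, together with the line at infinity). Indeed, the characteristic is $2$. For $\alpha\ne0$, the solutions of $a^2+a\alpha=\beta$ therefore come in pairs $\{a,a+\alpha\}$. For $\alpha=0$ there is exactly one solution, and the point also lies on the line $\alpha=0$.

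Fix a hyperplane $W$ of a Lagrangian and identify $W^\perp/W$ with $\FF_b^2$. The preimages of the above lines form a set $A_0$ of $b+1$ pairwise adjacent flats. Every point of $V$ lies in none or in exactly two of them.

Let $\Gamma$ be the group generated by the translations and the symplectic maps of $V$. Let $m$ be the law of the image of $A_0$ under a uniform element of $\Gamma$. Since $\Gamma$ is transitive on $\Omega$, the focal elements cover $\Omega$.

2. \emph{The events.} For $p\in V$, let $E_p$ be the set of flats containing $p$. A focal element that meets $E_p$ does so in a pair of adjacent flats. The stabilizer of $p$ in $\Gamma$ preserves $m$ and $E_p$, and is transitive on the pairs of adjacent flats containing $p$. Hence the posterior mass after $E_p$ is uniform on these pairs.

Consider an evidence-proof contract $\vc$ satisfying \eqref{eq:budget}. Choose $p$ uniformly in $V$, and then $(L,L')$ uniformly among the ordered pairs of adjacent flats containing $p$. Apply \eqref{eq:ep} with $S=E=E_p$, divide by $\overline\nu(E_p)$, and average over $p$. We obtain
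\begin{align}
1&\le\sum_{u\in\Omega}\EE\big[\min(\vc_u(L),\vc_u(L'))\,\one\{p\in u\}\big]\notag\\
&\le2\sum_{u\in\Omega}\EE\big[\vc_u(L)\,\one\{p\in u,\ |u\cap L'|\ge|u\cap L|\}\big].\label{eq:flat}
\end{align}
The second inequality uses $\vc\ge0$ and the symmetry between $L$ and $L'$.

3. \emph{The event in \eqref{eq:flat} is rare.} We claim that for any flats $u$ and $L$,
\begin{equation}\label{eq:rare}
\Pr\big(p\in u,\ |u\cap L'|\ge|u\cap L|\ \big|\ L\big)\le b^{-\ell}.
\end{equation}
This is clear if $u\cap L=\emptyset$. Otherwise $|u\cap L|=b^j$ for some $0\le j\le\ell$. Given $L$, the point $p$ is uniform in $L$, so it belongs to $u$ with probability $b^{j-\ell}$.

Fix such a point $p$ and translate it to the origin, so that $u$, $L$ and $L'$ are Lagrangians. Every hyperplane of $L$ lies in exactly $b$ other Lagrangians. Hence $H=L\cap L'$ is a uniformly distributed hyperplane of $L$.

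Suppose that $u\cap L\not\subseteq H$, and pick $z\in(u\cap L)\setminus H$. Any $y\in u\cap L'$ is orthogonal to $z$, since both are in $u$. It is also orthogonal to $H$, since $H\subseteq L'$. As $H$ and $z$ span $L$, we get $y\in L^\perp=L$. Thus $u\cap L'=u\cap H$, which is a proper subset of $u\cap L$.

So $|u\cap L'|\ge|u\cap L|$ requires $u\cap L\subseteq H$, and this has probability
\[
\frac{b^{\ell-j}-1}{b^\ell-1}\le b^{-j}.
\]
Multiplying by $b^{j-\ell}$ proves \eqref{eq:rare}.

4. Substituting \eqref{eq:rare} in \eqref{eq:flat} gives $1\le2b^{-\ell}\,\EE\sum_u\vc_u(L)\le2b^{-\ell}\rho$.
\end{proof}

\begin{theorem}\label{th:three}
Let $3\le k\le d$, and let $b$ be the largest power of two not exceeding $k-1$. Then
\begin{equation}\label{eq:main}
\frac1{2b^3}\exp\sqrt{2\ln b\,\ln d}\ \le\ \rho_k(d)\ \le\ 8k\exp\sqrt{2\ln(k-1)\ln d}.
\end{equation}
Moreover:
\begin{enumerate}
\item if $k-1$ is a fixed power of two, then $\rho_k(d)=\Theta\big(\exp\sqrt{2\ln(k-1)\ln d}\,\big)$ as $d\to\infty$;
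\item for all $3\le k\le d$, we have $\frac1{12}\sqrt{\ln k\,\ln d}\le\ln\rho_k(d)\le5\sqrt{\ln k\,\ln d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:main} is Theorem~\ref{th:upper}. Put $\Lambda=\sqrt{2\log_bd}$, so that the lower bound reads $b^{\Lambda-3}/2$. It is trivial if $\Lambda<3$. Otherwise, apply Proposition~\ref{prop:flat} with $\ell=\lfloor\Lambda\rfloor-2\ge1$. The number of states is
\[
b^{\ell(\ell+3)/2}\prod_{i=1}^\ell(1+b^{-i})\le e\,b^{\ell(\ell+3)/2}\le b^{(\ell+2)^2/2}\le d,
\]
and $\ell>\Lambda-3$. This proves \eqref{eq:main}, and assertion 1 follows.

The upper bound in assertion 2 follows from \eqref{eq:main} and $\ln(8k)\le3\ln k\le3\sqrt{\ln k\ln d}$. For the lower bound, note that $b^2\ge2b\ge k$. If $\Lambda\ge8$, then $\rho_k(d)\ge b^{\Lambda-4}\ge b^{\Lambda/2}$, whence $\ln\rho_k(d)\ge\frac12\sqrt{\ln k\ln d}$. If $\Lambda<8$, then $\ln d<32\ln k$. The vacuous prior on $k$ states gives $\rho_k(d)\ge(k+1)/2\ge\sqrt k$ by Theorem~\ref{th:general}. Hence $\ln\rho_k(d)\ge\frac12\ln k\ge\frac1{12}\sqrt{\ln k\ln d}$.
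\end{proof}

Observe that the proofs of Propositions~\ref{prop:cube} and~\ref{prop:flat} use \eqref{eq:budget} only through its average over a uniformly distributed state. The lower bounds therefore hold even if the sponsor is only concerned with the average payment.

\section{Uncertain total worth}\label{sec:agg}

When the total worth depends on the state, \eqref{eq:budget} allows only a small subsidy in the poor states. We show that this is harmless for $2$-additive priors, but that for $3$-additive priors it raises the cost to within a factor $2$ of the general bound of Theorem~\ref{th:general}.

\begin{theorem}\label{th:aggtwo}
For $d\ge2$, we have $\rho_2(d)\le\rho_2^*(d)\le2J(d)+3$. Hence $\rho_2^*(d)=\Theta(\ln d/\ln\ln d)$.
\end{theorem}

\begin{proof}
The first inequality is clear. For the second, put $Y_\omega=v_\omega(N)$ and choose $\vx^\omega\in C(v_\omega)$. Let $\vz^\omega=\vx^\omega/Y_\omega$ if $Y_\omega>0$, and $\vz^\omega=0$ otherwise. In both cases $\vx^\omega=Y_\omega\vz^\omega$ and $\vz^\omega(N)\le1$. Apply Lemma~\ref{lem:walk} to the weights $\mu(A)=m(A)\min_AY$, and put
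\[
\vc_i(\omega)=\vx_i^\omega+Y_\omega\sum_{u\in\Omega}\vz_i^u\,t_u(\omega).
\]
Then \eqref{eq:budget} holds with $\rho=1+K_2(d)=2J(d)+3$.

Fix $S$ and $E$. For $u\in E$, we have $U_E(Yt_u)\ge U_E^\mu(t_u)\ge\sum_{A\ni u}\mu(A)$. By superadditivity,
\begin{equation}\label{eq:agg}
\sum_{i\in S}U_E(\vc_i)\ge\sum_{A\cap E\ne\emptyset}\Big(m(A)\sum_{i\in S}\min_{\omega\in A\cap E}\vx_i^\omega+\mu(A)\sum_{u\in A\cap E}\vz^u(S)\Big).
\end{equation}
Both terms in the parentheses are nonnegative. Let $A$ be a focal element meeting $E$. If $A\cap E=\{\omega\}$, the first term is at least $m(A)v_\omega(S)$. Otherwise $A\subseteq E$, because $|A|\le2$. Taking $u\in A$ with $Y_u=\min_AY$, we see that the second term is at least $m(A)\vx^u(S)\ge m(A)v_u(S)$. In both cases the contribution of $A$ to \eqref{eq:agg} is at least $m(A)\min_{A\cap E}v_\bullet(S)$, which proves \eqref{eq:ep}. The last assertion follows from Theorem~\ref{th:two}.
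\end{proof}

\begin{theorem}\label{th:aggthree}
For $3\le k\le d$, we have $(d+1)/4\le\rho_k^*(d)\le(d+1)/2$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:general}. If $d\le5$, the lower bound follows from the vacuous prior on three states, whose dictator game has cost $2$.

Let $d\ge6$ and $n=\lfloor d/2\rfloor$. Take $N=\ZZ_n$ and $\Omega=\ZZ_n\cup\{s':s\in\ZZ_n\}$. In state $y\in\ZZ_n$, agent $y$ owns a prize of $1$, as in the dictator game. In the primed states, all worths are $0$. Let $m$ be uniform on the sets
\[
\{y,\ z,\ (y+z)'\}\qquad(y,z\in\ZZ_n,\ y\ne z),
\]
which cover $\Omega$ since $n\ge3$. An evidence-proof contract satisfying \eqref{eq:budget} is nonnegative, so it vanishes in the primed states.

Fix $y\ne z$, and take $S=\{y,z\}$ and $E=\{y,z\}\cup\{s':s\ne y+z\}$. A focal element whose primed state is in $E$ contributes $0$ to both sides of \eqref{eq:ep}. Any other focal element comes from a pair with sum $y+z$. This pair is either $\{y,z\}$ or disjoint from it, and in the latter case the focal element misses $E$. Hence \eqref{eq:ep} reduces to
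\[
\min(\vc_y(y),\vc_y(z))+\min(\vc_z(y),\vc_z(z))\ge1,
\]
which implies \eqref{eq:pair}. Adding these inequalities to the inequalities $\vc_y(y)\ge1$ gives $n\rho\ge n+\binom n2$. Thus $\rho\ge(n+1)/2\ge(d+1)/4$.
\end{proof}

\section{Conclusion}

We have measured the subsidy that makes a contract of a Bel coalitional game stable after any public evidence, for a common prior and nonnegative balanced state games. Only probabilities never need a subsidy. In the worst case, $2$-additive priors need a factor of order $\ln d/\ln\ln d$. With $3$-additive priors the factor is of order $\exp\sqrt{2\ln2\,\ln d}$ if the total worth is constant, and of order $d$ otherwise.

Some questions remain open. When $k-1$ is not a power of two, the bounds in \eqref{eq:main} have different constants in the exponent. The first such case is $k=4$. The lower bound relies on a configuration of lines that is special to characteristic two, and we do not know whether this reflects a real feature of the problem. We have not determined the leading constant for $k=2$ either. Finally, it would be interesting to carry out the same analysis for other updating rules, or when only the credible deviations of \cite{HH} are allowed.

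\end{document}
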